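# On the Undecidability of Universality for Equivariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressivity of an equivariant architecture is measured by the inputs it can separate and by the functions it can approximate. Separation can be computed at every depth. Approximation has been characterized for shallow invariant networks, and extending that characterization to arbitrary deeper architectures was left open. We show that no effective extension exists. For every nontrivial finite group and every continuous non-polynomial activation, universality of invariant architectures with two hidden layers is undecidable, and in fact $\Pi^0_2$-complete. This holds for networks on signals, on graphs and on sets, and it holds among architectures that separate all orbits and fit every finite dataset exactly. With one hidden layer, or with no symmetry, we give a necessary and sufficient condition that is checked by linear algebra. This settles the decidability of universality for every finite group and every depth. As consequences, neither universality nor its failure always has a finite certificate, and universal ReLU architectures admit no computable bound on the width they need.

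## 1 Introduction

For fully connected networks, universality has a simple answer: it holds whenever the activation is not a polynomial [4]. Equivariant networks tie their weights, and what they approximate depends on how the weights are tied. A basic goal of the theory is a criterion that takes an architecture and tells whether it approximates every continuous function with the prescribed symmetry.

The usual substitute for such a criterion is separation power, which is given by a recursion over the layers [2]. Pacini, Santin, Lepri and Trivedi [1] showed that this substitute is incomplete. They described the functions approximated by shallow invariant networks through differential equations, and found architectures with equal separation power and different approximation power. They asked whether these failures persist with depth, and identified the extension of their framework to deeper networks as the main open direction. Later work showed that suitable readout layers, or sufficiently many repeated layers, close the gap [3]. Arbitrary architectures of a given depth remained uncharacterized.

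We prove that they cannot be characterized effectively. From any program one can compute an invariant architecture with two hidden layers that is universal exactly when the program halts on all inputs. The network has no recurrence, and its weights are free. The computation is carried by the pattern of weight sharing, and appears only in the closure of the set of networks.

Our contributions are as follows.

- We give an exact and decidable criterion for universality, and for separation-constrained universality, when there is one hidden layer or no symmetry (Theorem 6).
- We simulate arbitrary counter machines by universality classes with two hidden layers (Theorem 7). Both problems are therefore $\Pi^0_2$-complete for all remaining groups and depths (Theorem 8).
- We deduce that there is no complete system of certificates for universality or its failure (Corollary 9), that finite samples and differential operators can both miss a failure (Corollary 10), and that there are no computable approximation rates (Corollary 11).

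## 2 Related Work

Universality is known for regular hidden representations [6] and for tensors of high order [7]. A conjectured group-theoretic criterion for first-order networks was recently refuted through a failure of separation [8]. The closest works to ours are [1] and [3], whose framework we use. In particular, [3, Theorem 1] shows that a fully connected readout makes an invariant architecture universal up to separation. Approximation rates for specific architectures are given in [15]. We know of no earlier undecidability result for universality in this framework.

Testing density against annihilating measures is classical. It was used for neural networks by Cybenko [5] and for sums of two function algebras by Marshall and O'Farrell [11]; see [12] for a survey. The shallow theory, including our Theorem 6, builds on the relation between ridge functions and polynomials vanishing on their directions [10, 1]. Gaps between interpolation and approximation are known for networks defined by flows [13, 14].

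Recurrent networks with fixed weights can simulate Turing machines [16], and problems on power series solutions of partial differential equations can be undecidable [19]. Our proof borrows three ideas: the encoding of machines by piecewise affine maps [17, 18], the description of Lebesgue measure by self-similarity [20], and the independent sign ambiguities of real phase retrieval [21].

## 3 Preliminaries

### 3.1 Groups and Equivariance

Throughout, $G$ is a finite group. A finite $G$-set $X$ defines the permutation representation $\mathbb R^X$. For a representation $V$, the space $\mathcal C(V)$ of continuous real functions carries the topology of uniform convergence on compact sets. The Reynolds operator
$$\mathcal Rf(x)=\frac1{|G|}\sum_{g\in G}f(g^{-1}x)$$
projects it onto the subspace $\mathcal C_G(V)$ of invariant functions.

### 3.2 Equivariant Neural Networks

As in [1–3], a *layer space* from $\mathbb R^{X}$ to $\mathbb R^{X'}$ has the form
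$$M=\Big\{x\mapsto \sum_j a_j\phi^j x+\sum_{O}\beta_O\mathbf 1_O\ \Big|\ a_j,\beta_O\in\mathbb R\Big\}.$$
Here the $\phi^j$ are finitely many given equivariant matrices, and $O$ ranges over the orbits of $X'$. We take the $\phi^j$ to be rational, so that $M$ has a finite description. Matrices with entries in $\{0,1\}$ give the parameter-sharing schemes of [9], in which an edge may carry several colors.

**Definition 1 (Architectures and Networks).** An *architecture of depth* $d\ge2$ is a sequence $\mathbf M=(M^1,\dots,M^d)$, where $M^\ell$ is a layer space from $\mathbb R^{X_{\ell-1}}$ to $\mathbb R^{X_\ell}$ and $X_d$ is a single point. Its input space is $V=\mathbb R^{X_0}$.

A *network* with activation $\sigma$ has finitely many channels in each layer. A channel of layer $1$ is an element of $M^1$. A channel of layer $\ell>1$ is a finite sum $\sum_k f_k\circ\sigma\circ h_k$, where $f_k\in M^\ell$, the $h_k$ are channels of layer $\ell-1$, and $\sigma$ acts entrywise. The output is a channel of layer $d$. We write $\mathcal N_\sigma(\mathbf M)$ for the set of all outputs.

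Thus $\mathbf M$ has $d-1$ hidden layers, and $\mathcal N_\sigma(\mathbf M)$ is a linear subspace of $\mathcal C_G(V)$ containing the constants. Invariant architectures are special cases of equivariant ones, so our hardness results also apply when general output representations are allowed.

**Example 2 (Signals, Graphs and Sets).** Inputs with $n$ features per site form the space $V=\mathbb R^X\otimes\mathbb R^n$. Taking $X=G$ gives signals on a group, which includes the inputs of circular CNNs. Taking $G=S_m$ and $X=[m]^2$ gives directed graphs with edge features. Taking $G=S_m$ and $X=[m]$ gives clouds of $m$ points.

## 4 Universality in Deep Neural Spaces

From now on, $\sigma$ is continuous and not a polynomial. For a family $\mathcal F$ of functions, let $\rho(\mathcal F)$ be the set of pairs $(x,x')$ with $f(x)=f(x')$ for all $f\in\mathcal F$.

**Definition 3 (Universality Classes).** The *universality class* $\mathcal U(\mathbf M)$ is the closure of $\mathcal N_\sigma(\mathbf M)$. The architecture is *universal* if $\mathcal U(\mathbf M)=\mathcal C_G(V)$. It is *separation-constrained universal* if $\mathcal U(\mathbf M)$ contains every continuous function that is constant on the classes of $\rho(\mathcal U(\mathbf M))$.

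The next observation justifies the notation. All proofs are in the Appendix.

**Proposition 4.** *The class $\mathcal U(\mathbf M)$ does not depend on $\sigma$.*

Universality is therefore a property of a finite list of rational matrices, and the search for a general criterion has a precise meaning.

**Question 5.** *Can one determine from the layer spaces whether an architecture is universal, or separation-constrained universal?*

## 5 Main Results

### 5.1 A Criterion for Shallow Architectures

For a neuron $z\in X_1$, let $L_z\subseteq V$ be spanned by the rows with index $z$ of the matrices defining $M^1$. For neurons in consecutive layers, write $z'\to z$ if some defining matrix has a nonzero entry at $(z,z')$. In later hidden layers, set $L_z=\sum_{z'\to z}L_{z'}$. Finally, let
$$\Omega=\{0\}\cup\bigcup_{z\to\text{output}}L_z .$$

**Theorem 6.** *Suppose that $d=2$ or that $G$ is trivial. Then $\mathbf M$ is separation-constrained universal if and only if $\Omega$ is a linear subspace. It is universal if and only if $\Omega=V$.*

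A finite union of real subspaces is a subspace exactly when one of them contains the others, so Gaussian elimination decides both conditions.

For example, take the hidden representation $\mathbb R^{G/H}$ with all equivariant maps allowed. Then $\Omega=\bigcup_g gV^H$, where $V^H$ is the space of $H$-fixed vectors. Separation-constrained universality thus holds exactly when $V^H$ is $G$-stable. This explains both the success of normal subgroups and the failure of shallow PointNets found in [1].

### 5.2 Undecidability with Two Hidden Layers

We say that $(G,X)$ is *admissible* in either of the following cases:

- **(a)** some point of $X$ has a stabilizer that is a proper subgroup of its normalizer;
- **(b)** $G=S_m$ and $X=[m]$, with $m\ge3$.

Case (a) includes $X=G$ for every nontrivial $G$. It also includes graphs on $m\ge2$ vertices and clouds of two points. Hence all settings of Example 2 with nontrivial symmetry are admissible.

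A counter machine is *total* if it halts on every input.

**Theorem 7.** *Let $(G,X)$ be admissible and let $d\ge3$. From a counter machine $\mathsf C$ one can compute an integer $n$ and an architecture $\mathbf M_{\mathsf C}$ of depth $d$ on $\mathbb R^X\otimes\mathbb R^n$ such that*
$$\mathbf M_{\mathsf C}\text{ is universal}\iff\mathsf C\text{ is total}.$$
*For every $\mathsf C$, the following also hold.*

1. *The defining matrices have entries in $\{0,1\}$ in case (a), and in $\{0,\pm1\}$ in case (b).*
2. *The networks interpolate arbitrary values on any finite set of distinct orbits. In particular, they separate all orbits.*
3. *No nonzero differential operator with constant coefficients annihilates $\mathcal U(\mathbf M_{\mathsf C})$.*

Recall that $\Pi^0_2$ consists of the properties of the form "for all $a$ there is $b$ such that $R$", with $R$ decidable. A $\Pi^0_2$-complete problem remains undecidable even with an oracle for the halting problem.

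**Theorem 8.** *Fix a finite group $G$ and a depth $d\ge2$. If $G$ is trivial or $d=2$, universality and separation-constrained universality are decidable. Otherwise both are $\Pi^0_2$-complete. They remain so when inputs are restricted to the spaces $\mathbb R^X\otimes\mathbb R^n$, for a fixed admissible $(G,X)$.*

**Outline of the proof.** An architecture fails to be universal exactly when a nonzero invariant signed measure annihilates all its networks. We make such measures encode infinite computations in four steps.

1. A nonterminating run gives a solution of linear equations between measures, with polynomial constraints on their supports.
2. Multiplication of a measure by a coordinate can be defined by affine substitutions alone. This removes the polynomials.
3. Homogenization turns the affine substitutions into linear ones. One more equation eliminates the solutions this creates at infinity.
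4. Two branches of the network confine every annihilator to a union of subspaces, each carrying a copy of one unknown measure. A third branch imposes the equations.

## 6 The Landscape of Deep Universality Classes

### 6.1 Failure of General Criteria

Undecidability alone would leave room for a complete list of sufficient conditions, or for a complete list of obstructions. Completeness for $\Pi^0_2$ excludes both. In this section, fix an admissible $(G,X)$ and a depth $d\ge3$.

**Corollary 9.** *Neither the universal nor the non-universal architectures can be enumerated by an algorithm. Any sound, computably axiomatized theory therefore leaves the status of architectures of both kinds undecided. It is also undecidable whether two architectures with equal separation power have equal universality classes, and whether a given rational polynomial belongs to a given class.*

The failures found in [1] therefore persist at every depth, and they can be of a new kind.

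**Corollary 10.** *There is an architecture that fits every finite invariant dataset exactly, whose class satisfies no nontrivial constant-coefficient differential equation, and which is not universal.*

### 6.2 Failure of General Rates

For fully connected ReLU networks, an explicit function of the dimension and the accuracy bounds the width needed for Lipschitz targets. There is no analogue for universal equivariant architectures, even if the bound may depend on the entire architecture.

**Corollary 11.** *There is no total computable function $w(\mathbf M,k)$ with the following property: whenever $\mathbf M$ is universal, every invariant $1$-Lipschitz function on $[-1,1]^{X_0}$ is within $1/k$ of a ReLU network with at most $w(\mathbf M,k)$ channels per layer.*

## 7 Limitations

These are worst-case results. The hard instances use prescribed sharing patterns and an unbounded number of input features. We make no undecidability claim for architectures in which every layer contains all equivariant maps. Appending a fully connected readout makes our instances universal, by [3, Theorem 1].

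We use uniform approximation on compact sets, as in [1, 3]. Our obstructions lie on sets of Lebesgue measure zero, so the argument does not apply to $L^p$ approximation. Finally, Theorem 8 covers every group, but we do not treat every fixed action of each group.

## 8 Conclusions

Separation is computable at every depth, whereas universality becomes undecidable as soon as a nontrivial symmetry meets a second hidden layer. Any effective theory of universality classes must therefore restrict the layer spaces or the readout. Finding the widest restrictions under which universality is decidable is a natural next problem.

---

## Appendix A. Preliminaries

A *measure* is a finite signed Borel measure with compact support. We write $T_*\mu$ for its image under a map $T$, and $P\mu$ for its product with a function $P$. We use the following standard facts.

**(F1)** The functions $y\mapsto\sigma(\langle b,y\rangle+\beta)$ span a dense subspace of $\mathcal C(\mathbb R^k)$ [4].

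**(F2)** (Stone–Weierstrass.) Let $\mathcal A$ be an algebra of continuous functions on a closed subset of Euclidean space, containing the constants. Its closure consists of all continuous functions constant on the classes of $\rho(\mathcal A)$.

**(F3)** (Hahn–Banach and Riesz.) A function $f\in\mathcal C_G(V)$ lies in a closed subspace of $\mathcal C_G(V)$ if and only if every invariant measure annihilating that subspace annihilates $f$. Averaging test functions gives two further facts. An invariant measure that annihilates all invariant functions is zero. One that annihilates all invariant functions vanishing on a closed invariant set is supported in that set.

**(F4)** The first-order theory of the ordered field of real numbers is decidable [24].

**(F5)** Totality of counter machines is $\Pi^0_2$-complete under computable many-one reductions [22, 23].

Here a counter machine has a finite state set $Q$ and counters $1,\dots,k$ with values in $\mathbb N$. It starts in a state $\theta_0$, with the input in counter $1$ and zero in the others. Each non-halting state has one instruction of the following two kinds:

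- increment a counter and move to a given state;
- test a counter, move to a given state if it is zero, and otherwise decrement it and move to another given state.

## Appendix B. On Linear Equations between Measures

A *polynomial system* has finitely many unknown measures $\mu_i$ on spaces $\mathbb R^{n_i}$, with $n_i\ge1$. It consists of finitely many equations and constraints of the forms
$$\sum_j (T_j)_*(P_j\,\mu_{i_j})=0,\qquad \operatorname{supp}\mu_i\subseteq\{P\ge0\}.$$
The $T_j$ in one equation are affine maps into a common space, $P_j$ and $P$ are polynomials, and all data are rational.

The system is *affine* if it has no support constraints and every $P_j$ is constant. It is *Boolean* if, in addition, every $P_j$ is $\pm1$ and every $T_j$ is linear with entries in $\{0,1\}$. A solution is *nonzero* if some $\mu_i\neq0$, and *finite* if every $\mu_i$ has finite support.

**Lemma 12.** *From $\mathsf C$ one can compute a polynomial system that has a nonzero solution if and only if $\mathsf C$ is not total.*

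*Proof.* Use coordinates $(z,x_1,\dots,x_k)$ on $\mathbb R^{1+k}$. Give each transition $e$ acting on counter $j$ a closed guard $D_e$ and a linear map $T_e$:

| Transition | Guard $D_e$ | Map $T_e$ |
|---|---|---|
| increment | $\mathbb R^{1+k}$ | halve $x_j$ |
| counter is zero | $-(x_j^2-1)^2\ge0$ | identity |
| decrement | $1-4x_j^2\ge0$ | double $x_j$ |

Transitions leaving the same state have disjoint guards. Put $\xi(z)=(z,z,1,\dots,1)$.

The unknowns are a measure $\nu$ supported in $\{1-z^2\ge0\}\subset\mathbb R$ and, for each $e$, a measure $\mu_e$ supported in $D_e$. We impose $\nu+(-\mathrm{id})_*\nu=0$ and, for every state $\theta$,
$$\sum_{e\text{ leaves }\theta}\mu_e=\mathbf 1_{\theta=\theta_0}\,\xi_*\nu+\frac12\sum_{e\text{ enters }\theta}(T_e)_*\mu_e. \tag{1}$$

To analyze the system, let $D\subseteq Q\times\mathbb R^{1+k}$ be the disjoint union of the sets $\{\text{source of }e\}\times D_e$. Let $T$ perform the corresponding transition on $D$ and be the identity elsewhere. This map is Borel and preserves $z$.

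The families $(\mu_e)$ correspond bijectively to measures $\mu$ supported in $D$. With $\bar\xi=(\theta_0,\xi)$, equation (1) reads $\mu=\bar\xi_*\nu+\frac12T_*\mu$. Since $T_*$ does not increase total variation, this is equivalent to
$$\mu=\sum_{r\ge0}2^{-r}(T^r\bar\xi)_*\nu. \tag{2}$$

Suppose $\mathsf C$ runs forever on input $N$. The trajectories of $\bar\xi(\pm2^{-N})$ follow this run, storing a counter value $c$ as $\pm2^{-c}$. They remain in $D$, with all coordinates in $[-1,1]$. Thus $\nu=\delta_{2^{-N}}-\delta_{-2^{-N}}$ and (2) give a nonzero solution.

Suppose instead that $\mathsf C$ is total. Say that $x_j$ represents $c\in\mathbb N$ if $2^{-c-1}<|x_j|\le2^{-c}$. Each step permitted by a guard performs a correct machine step on the represented values. For $0<|z|\le1$, the trajectory of $\bar\xi(z)$ must therefore leave $D$, and so
$$h(z):=\sum_{r\ge0}2^{-r}\,\mathbf 1[T^r\bar\xi(z)\notin D]>0.$$
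For any solution and any Borel set $E\subseteq\mathbb R$, equation (2) gives
$$\int_E h\,d\nu=\mu(\{z\in E\}\setminus D)=0.$$
Hence $\nu$ is a multiple of $\delta_0$. It is odd, so $\nu=0$, and then $\mu=0$. ∎

To handle groups without elements of order two, we also need vector-valued variables. Let $W$ be a nonzero finite-dimensional real vector space, and let $t\in W$. An affine system is read *over $(W,t)$* by placing $\mu_i$ on $W^{n_i}$ and reading each map $Ax+b$ as $Ax+bt$. The original reading is over $(\mathbb R,1)$. For a Boolean system $t$ plays no role, and we say *over $W$*.

**Lemma 13.** *From $\mathsf C$ one can compute an affine system with the following properties for all $W$ and all $t\ne0$. It has a nonzero solution over $(W,t)$ if and only if $\mathsf C$ is not total. It has no nonzero finite solution over $(W,t)$.*

*Proof.* Start with the system of Lemma 12. Write $\mathrm{pr}(x,s)=x$.

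*Removing the constraints.* Replace $\operatorname{supp}\mu\subseteq\{P\ge0\}$ by a new unknown $\lambda$ in the variables $(x,s)$ and the equations
$$(s^2-P(x))\lambda=0,\qquad \lambda=\big((x,s)\mapsto(x,-s)\big)_*\lambda,\qquad \mathrm{pr}_*\lambda=\mu.$$
They imply the constraint. If the constraint holds, their unique solution is the average of the two images of $\mu$ under $x\mapsto(x,\pm\sqrt{P(x)})$. For uniqueness, note that a test function may be replaced by its even part in $s$, which on $\{s^2=P(x)\}$ is a function of $x$.

*Multiplying by a coordinate.* For a measure $\mu$ and a coordinate $x_a$, introduce unknowns $\Pi$ and $\Lambda$ in the variables $(x,s)$, subject to
$$\mathrm{pr}_*\Pi=\mu,\qquad \Pi=\tfrac12(S_0)_*\Pi+\tfrac12(S_1)_*\Pi, \tag{3}$$
$$\Lambda-E_*\Lambda=\Pi-F_*\Pi. \tag{4}$$
Here
$$S_b(x,s)=\big(x,\tfrac{s+b}2\big),\qquad E(x,s)=(x,s+1),\qquad F(x,s)=(x,s+x_a).$$
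Iterating (3) gives, for continuous $f$,
$$\int f\,d\Pi=\int 2^{-r}\sum_{i=0}^{2^r-1}f\Big(x,\frac{s+i}{2^r}\Big)d\Pi\ \xrightarrow[r\to\infty]{}\ \int\!\!\int_0^1f(x,s)\,ds\,d\mu(x).$$
Thus the unique solution of (3) is $\Pi=\mu\otimes\mathrm{Leb}_{[0,1]}$.

Equation (4) is solved by the oriented integral
$$\int f\,d\Lambda=\int\!\!\int_0^{x_a}f(x,s)\,ds\,d\mu(x), \tag{5}$$
because
$$\int_0^{y}\big(f(s)-f(s+1)\big)\,ds=\int_0^1\big(f(s)-f(s+y)\big)\,ds.$$
This solution is unique: the difference of two solutions has compact support and is invariant under a nonzero translation. By (5), we have $\mathrm{pr}_*\Lambda=x_a\mu$.

*Removing the polynomials.* For each unknown $\mu$ present after the first step, introduce unknowns $\mu_\alpha$ for all monomials $x^\alpha$ up to the largest degree in the system, with $\mu_0=\mu$. Call these unknowns *primary*. Attach a pair $(\Pi,\Lambda)$ to every coordinate of every primary unknown.

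For each $\alpha\ne0$, choose $a$ with $\alpha_a>0$ and impose $\mu_\alpha=\mathrm{pr}_*\Lambda$, where $\Lambda$ is attached to coordinate $a$ of $\mu_{\alpha-e_a}$. This forces $\mu_\alpha=x^\alpha\mu$. Replace each product $P\mu$ by the corresponding linear combination of the $\mu_\alpha$.

The resulting system is affine, and its solutions over $(\mathbb R,1)$ correspond linearly and bijectively to those of Lemma 12. In a nonzero solution some primary $\mu$ is nonzero, and then $\mu\otimes\mathrm{Leb}_{[0,1]}$ has infinite support.

*Vector-valued variables.* Consider a solution over $(W,t)$. The same iteration shows that $\Pi$ is the product of $\mu$ with the uniform probability measure on the segment from $0$ to $t$.

Push (4) forward by $(x,s)\mapsto(x,\,s\bmod\mathbb Rt)$. The left side vanishes, so
$$\mu\otimes\delta_0=\big(x\mapsto(x,\,x_a\bmod\mathbb Rt)\big)_*\mu.$$
Hence $\mu$ is concentrated on $\{x_a\in\mathbb Rt\}$. This holds for every coordinate of every primary unknown.

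Each $\Pi$ then has all coordinates in $\mathbb Rt$. So does each $\Lambda$, since (5) provides such a solution and (4) still has only one. The solutions over $(W,t)$ are therefore exactly the images of those over $(\mathbb R,1)$ under $x\mapsto xt$. ∎

**Lemma 14.** *From $\mathsf C$ one can compute a Boolean system with the following properties over every $W$.*

1. *If $\mathsf C$ is total, its only solution is zero.*
2. *If $\mathsf C$ is not total and $\Gamma\le GL(W)$ is finite, it has a nonzero solution consisting of $\Gamma$-invariant measures of total mass zero.*
3. *It has no nonzero finite solution.*

*Proof.* Start with the system of Lemma 13.

*Homogenization.* Replace $\mu_i$ by a measure $\lambda_i$ in the variables $(t,s,x)\in W\times W\times W^{n_i}$. Replace each map $Ax+b$ by the linear map $(t,s,x)\mapsto(t,s,Ax+bt)$. Add the equations
$$\lambda_i=(R_0)_*\lambda_i+(R_1)_*\lambda_i,\qquad R_b(t,s,x)=\big(t,\tfrac{s+bt}2,x\big). \tag{6}$$
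Fix a Euclidean norm on $W$ and a unit vector $t_0$.

Let $(\lambda_i)$ be a nonzero solution. On $\{t=0\}$, the maps $R_0$ and $R_1$ are the same bijection. By (6), the restriction of $\lambda_i$ to this set has total variation equal to twice itself, so it vanishes.

For $t\ne0$, let $Q_t$ be $|t|^{-1}$ times the orthogonal reflection exchanging $t/|t|$ and $t_0$, using the identity if they coincide. Then $Q_tt=t_0$. Take a bounded Borel function $g(t,s)$ that vanishes for small $|t|$. Let $\mu_i^g$ be the image of $g\lambda_i$ under $(t,s,x)\mapsto Q_tx$, with $Q_t$ applied to each coordinate.

These measures have compact support. They solve the affine system over $(W,t_0)$, because
$$Q_t(Ax+bt)=AQ_tx+bt_0.$$
The map $(t,s,x)\mapsto(t,s,Q_tx)$ is a Borel isomorphism of $\{t\ne0\}$, and product sets determine a measure. Hence some $\mu_i^g$ is nonzero. If $(\lambda_i)$ is finite, so is $(\mu_i^g)$. Properties 1 and 3 follow from Lemma 13.

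For property 2, take a nonzero solution $(\mu_i)$ over $(\mathbb R,1)$ and set
$$\lambda_i^0=\delta_{t_0}\otimes(\delta_0-\delta_{t_0})\otimes(x\mapsto xt_0)_*\mu_i.$$
These measures have mass zero and satisfy the homogenized equations. They satisfy (6) because
$$(\delta_0-\delta_{t_0/2})+(\delta_{t_0/2}-\delta_{t_0})=\delta_0-\delta_{t_0}.$$
All maps in the system commute with $\Gamma$, so $\lambda_i=\sum_{\gamma\in\Gamma}\gamma_*\lambda_i^0$ is an invariant solution. It is nonzero, since its restriction to $\{t=t_0\}$ is a positive multiple of $(\lambda_i^0)$.

*Reduction to Boolean matrices.* Write each rational matrix as $A=(A^+-A^-)/N$, where $A^\pm$ have nonnegative integer entries and $N$ is a positive integer. For a term $A_*\lambda$, introduce an unknown $\lambda'$ satisfying
$$\big((a,b)\mapsto(a,a+Nb)\big)_*\lambda'=\big(x\mapsto(A^-x,A^+x)\big)_*\lambda.$$
This determines $\lambda'$, and $A_*\lambda$ can be replaced by its marginal in $b$. All matrices now have nonnegative integer entries.

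Such a matrix factors as $C''C'$, where $C'$ copies coordinates and $C''$ adds selected copies. Both factors have entries in $\{0,1\}$. For each term $(C''C')_*\lambda$, introduce an unknown equal to $C'_*\lambda$ and apply $C''$ to it. Finally, clear the denominators of the coefficients and repeat terms until all coefficients are $\pm1$.

Every new unknown is uniquely determined as the image of an old one under a rational matrix. Properties 1–3 are therefore preserved. ∎

## Appendix C. On Sums of Function Algebras

### C.1 Architectures with Branches

A *probe* is a pair $\pi=(\Phi,c)$, where $\Phi:V\to\mathbb R^k$ is a rational linear map and $c:G\to\mathbb Q$. Its value at $x$ is the measure
$$\pi[x]=\sum_{h\in G}c(h)\,\delta_{\Phi(h^{-1}x)}.$$
A *branch* $b$ is a finite set of probes. Let $\mathcal A_b\subseteq\mathcal C(V)$ consist of the functions that take equal values at $x$ and $x'$ whenever $\pi[x]=\pi[x']$ for all $\pi\in b$.

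**Lemma 15.** *From finitely many branches and $d\ge3$, one can compute an architecture $\mathbf M$ of depth $d$ such that*
$$\mathcal U(\mathbf M)=\overline{\textstyle\sum_b\mathcal R(\mathcal A_b)}.$$
*Every entry of its defining matrices is $0$, $1$, an entry of some $\Phi$, or a value of some $c$.*

*Proof.* Let $X_1=\{\text{probes}\}\times G$ and $X_2=\{\text{branches}\}\times G$, with $G$ acting by left multiplication.

- For each probe $\pi$ and each row $\Phi_r$ of its matrix, $M^1$ has a defining map with value $\Phi_r(g^{-1}x)$ at $(\pi,g)$ and zero on the other orbits.
- For each branch $b$ and each $\pi\in b$, $M^2$ has a defining map with value $\sum_hc(h)y_{(\pi,gh)}$ at $(b,g)$ and zero on the other orbits.
- Each further hidden layer is defined by the identity matrix of $\mathbb R^{X_2}$.
- The last layer contains all invariant affine maps.

These maps are equivariant. By Proposition 4 we may take $\sigma=\exp$.

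The possible pre-activations at $(b,1)$ in layer $2$ form the vector space
$$\mathcal P_b=\Big\{x\mapsto\beta+\sum_{\pi\in b}\int f_\pi\,d\pi[x]\Big\},$$
where the $f_\pi$ are arbitrary fully connected networks with one hidden layer. By (F1), $\rho(\mathcal P_b)$ is equality of all probes of $b$.

The span of $\exp(\mathcal P_b)$ is an algebra containing the constants, so it is dense in $\mathcal A_b$ by (F2). Each further hidden layer takes the span of the exponentials again, which by the same argument leaves the closure unchanged.

If neuron $(b,1)$ computes $f(x)$, then $(b,g)$ computes $f(g^{-1}x)$. The last layer sums over each orbit with an independent weight, which gives the formula. ∎

In particular, a $G$-invariant measure annihilates $\mathcal U(\mathbf M)$ if and only if it annihilates every $\mathcal A_b$.

### C.2 Encoding a System in Three Algebras

Let $K$ be a finite group, and let $Y$ be a nonempty closed $K$-stable subset of a real representation of $K$. Let $W\ne0$ be a real representation on which $K$ acts through a cyclic group $\langle\tau\rangle$ of prime order, where $\tau$ fixes no nonzero vector. Then $\langle\tau\rangle$ acts freely on $W\setminus\{0\}$.

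Take the Boolean system of Lemma 14, with unknowns $\mu_i$ on $W^{n_i}$. Choose an even integer $J\ge4$ that is at least twice the total number of terms, and put $n=J\sum_in_i$. Write $v\in W^n$ as $(v_{ij})$, with $j\in\mathbb Z_J$ and $v_{ij}\in W^{n_i}$. Let $\iota_{ij}$ be the inclusion of the corresponding summand, and let $L_{ij}$ be its image.

For $j\neq0$, define
$$p_{ij}=v_{ij}+v_{i,j+1},\qquad q_{ij}=v_{ij}+\tau v_{i,j+1}.$$
For $j=0$, exchange these two definitions. For $e\in\{0,1\}$, let $I_e=\{(i,j):j\equiv e\bmod2\}$ and $p^e=(p_\alpha)_{\alpha\in I_e}$. Since $1-\tau$ is invertible, the *components* $p_\alpha,q_\alpha$ with $\alpha\in I_e$ determine $v$.

Give each term $\varepsilon A_*\mu_i$ of the system its own pair $(i,j)$, with $(-1)^j=\varepsilon$. For the $k$th equation, let $B_kv$ be the sum of $Av_{ij}$ over its terms. Put $Bv=(B_kv)_k$.

We define three families of $K$-equivariant maps of $(u,v)\in Y\times W^n$, called *views*.

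- Family $e\in\{0,1\}$ contains $(u,p^e)$. It also contains $(p_\alpha,p_\gamma)$, $(p_\alpha,q_\gamma)$ and $(q_\alpha,q_\gamma)$ for all distinct $\alpha,\gamma\in I_e$.
- Family $2$ contains only $(u,Bv)$.

Two points are *$e$-equivalent* if, for every view in family $e$, their images lie in the same $K$-orbit. Let $\mathcal B_e$ be the algebra of continuous functions constant on $e$-equivalence classes.

**Proposition 16.**

1. *Suppose a nonzero $K$-invariant measure $\nu$ on $Y\times W^n$ annihilates $\mathcal B_0$, $\mathcal B_1$ and $\mathcal B_2$. Then $\mathsf C$ is not total, and $\operatorname{supp}\nu$ is an infinite subset of $Y\times\bigcup L_{ij}$.*
2. *If $\mathsf C$ is not total, there is a nonzero $K$-invariant measure $\mu$ on $W^n$ such that $\int f(u,v)\,d\mu(v)=0$ for all $u\in Y$ and all $f\in\mathcal B_0+\mathcal B_1+\mathcal B_2$.*

*Proof of part 1.* We first locate the support. For $e\in\{0,1\}$, put
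$$Z_e=\{p^e=0\}\cup\bigcup_{(i,j)\in I_e}(L_{ij}\oplus L_{i,j+1}).$$
We claim that if $v\notin Z_e$, the $e$-equivalence class of $(u,v)$ is its $K$-orbit.

Let $(u',v')$ be in that class. After applying an element of $K$, we may assume that $u'=u$ and $p^e(v')=p^e(v)$. A component that vanishes at $v$ also vanishes at $v'$. For every other component $r$, there is a unique $k_r\in\langle\tau\rangle$ with $r(v')=k_r\,r(v)$.

The paired views force these elements to agree for components with different indices in $I_e$. At least two indices carry nonzero components, so all the $k_r$ agree. Some $p_\alpha(v)$ is nonzero, so they all equal $1$. Thus $v'=v$, proving the claim.

It follows that $\mathcal B_e$ contains every invariant continuous function vanishing on $Y\times Z_e$. By (F3), $\nu$ is supported in $Y\times(Z_0\cap Z_1)$. Moreover, $Z_0\cap Z_1\subseteq\bigcup L_{ij}$, as the following three cases show.

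- Two spaces $L_{ij}\oplus L_{i,j+1}$ of different parities share at most one summand, since $J\ge4$.
- Suppose $v\in L_{ij}\oplus L_{i,j+1}$, with $(i,j)\in I_e$, and $p^{1-e}(v)=0$. Then $p_{i,j-1}=p_{i,j+1}=0$ gives $v=0$.
- Suppose $p^0(v)=p^1(v)=0$. Then $v_{i,j+1}=-v_{ij}$ for $j\ne0$, so $v_{i0}=-v_{i1}$. Now $p_{i0}=(\tau-1)v_{i1}=0$ gives $v=0$.

Next we recover the equations. The image of $\nu$ under any view is an invariant measure that annihilates all invariant functions, so it is zero. In particular, the marginal of $\nu$ on $Y$ vanishes.

Let $\nu_{ij}$ be the image of $\nu$ under $(u,v)\mapsto(u,v_{ij})$. Its marginal on $Y$ also vanishes. On the support of $\nu$, every function $f$ satisfies
$$f(u,v)=f(u,0)+\sum_{i,j}\big(f(u,\iota_{ij}v_{ij})-f(u,0)\big).$$
Integrating gives
$$\nu=\sum_{i,j}(\mathrm{id}\times\iota_{ij})_*\nu_{ij}. \tag{7}$$

Push (7) forward by $(u,p_{ij})$, for $j\ne0$. Summands on which $p_{ij}$ vanishes contribute nothing, because their marginals on $Y$ are zero. We obtain $\nu_{ij}+\nu_{i,j+1}=0$, and hence $\nu_{ij}=(-1)^j\nu_{i0}$ for all $j$. Pushing (7) forward by $(u,B_kv)$ now gives
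$$\sum_{\text{terms }\varepsilon A_*\mu_i\text{ of equation }k}\varepsilon\,(\mathrm{id}\times A)_*\nu_{i0}=0.$$
For each $g\in\mathcal C(Y)$, the marginals of $g(u)\nu_{i0}$ on $W^{n_i}$ therefore solve the Boolean system. By (7), this solution is nonzero for some $g$. It is finite if $\nu$ has finite support. Lemma 14 completes part 1.

*Proof of part 2.* Take the invariant solution $(\mu_i)$ of mass zero from Lemma 14, and put
$$\mu=\sum_{i,j}(-1)^j(\iota_{ij})_*\mu_i.$$
This measure is invariant. Its marginal in $v_{i0}$ is $\mu_i$, so it is nonzero.

In $B_*\mu$, the summands assigned to each equation cancel. Unassigned summands are sent to the origin and have mass zero. Thus $B_*\mu=0$, which handles $\mathcal B_2$.

Now let $f\in\mathcal B_e$ with $e\in\{0,1\}$, and let $(i,j)\in I_e$. On $L_{ij}\oplus L_{i,j+1}$, all components with other indices in $I_e$ vanish.

For $j\ne0$, the pair $(p_{ij},q_{ij})$ equals $(y,\tau y)$ at $\iota_{i,j+1}y$ and $(y,y)$ at $\iota_{ij}y$. No view contains both entries, so
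$$f(u,\iota_{i,j+1}y)=f(u,\iota_{ij}y).$$
For $j=0$, the pair equals $(\tau y,y)$ at $\iota_{i1}y$ and $(\tau y,\tau y)$ at $\iota_{i0}\tau y$, so
$$f(u,\iota_{i1}y)=f(u,\iota_{i0}\tau y).$$
Since $\mu_i$ is invariant, the summands $(i,j)$ and $(i,j+1)$ cancel in $\int f(u,v)\,d\mu(v)$ in both cases. These pairs exhaust the summands. ∎

## Appendix D. Proofs of the Main Results

**Proof of Proposition 4.** Let $\sigma'$ be another continuous non-polynomial activation. Fix a $\sigma'$-network and a compact set of inputs. By (F1), $\sigma'$ is approximated on any bounded interval by sums $\sum_ka_k\sigma(b_ky+\beta_k)$.

If $h$ is a channel, so is $b_kh+\beta_k\mathbf 1$, and the next layer can absorb the coefficients $a_k$. Substituting such a sum for $\sigma'$ therefore gives a $\sigma$-network of the same architecture. By uniform continuity and induction over the layers, its output approximates the original one. Exchanging $\sigma$ and $\sigma'$ gives equality of the closures. ∎

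**Proof of Theorem 6.** Take $\sigma=\exp$ and write $\chi_w(x)=e^{\langle w,x\rangle}$. We first show that
$$\mathcal U(\mathbf M)=\overline{\operatorname{Span}}\{\mathcal R\chi_w:w\in\Omega\}. \tag{8}$$
Changing the bias of one orbit in a channel rescales the activations on that orbit only. By subtracting two such channels, the next layer can isolate the contribution of any one orbit.

If $d=2$, the contribution of the orbit of $z\to\text{output}$ is a multiple of $\mathcal R\chi_w$, with $w\in L_z$ arbitrary. This proves (8).

If $G$ is trivial, let $\mathcal P_z$ be the space of possible pre-activations at $z$, and let $\mathcal E_z=\operatorname{Span}\exp(\mathcal P_z)$. Beyond the first layer, isolating orbits gives $\mathcal P_z=\mathbb R+\sum_{z'\to z}\mathcal E_{z'}$. By induction over hidden neurons, $\mathcal P_z$ identifies $x$ and $x'$ exactly when $x-x'\perp L_z$. By (F2), the algebra $\mathcal E_z$ has the same closure as $\operatorname{Span}\{\chi_w:w\in L_z\}$. This proves (8) again.

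The set $\Omega$ is $G$-stable, and
$$\mathcal R\chi_w\cdot\mathcal R\chi_{w'}=\frac1{|G|}\sum_g\mathcal R\chi_{w+gw'}.$$
If $\Omega$ is a subspace, then $\mathcal U(\mathbf M)$ is an algebra, and (F2) gives separation-constrained universality. If $\Omega=V$, density of the span of the exponentials gives universality.

Conversely, let $w''\notin\Omega$. Choose a polynomial $P$ that vanishes on $\Omega$ but not at $w''$, for instance a product of linear forms. By (8), the operator $P(\partial)$ annihilates $\mathcal U(\mathbf M)$ in the sense of distributions. Distinct exponentials are linearly independent, so $P(\partial)$ annihilates no positive combination of exponentials that involves $\chi_{w''}$.

Thus $\mathcal R\chi_{w''}\notin\mathcal U(\mathbf M)$, and $\mathbf M$ is not universal. If $\Omega$ is not a subspace, choose $w''=w+w'\notin\Omega$ with $w,w'\in\Omega$. Then $\mathcal R\chi_w\cdot\mathcal R\chi_{w'}$ respects the separation relation but lies outside $\mathcal U(\mathbf M)$. ∎

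**Proof of Theorem 7.** Call a nonzero $G$-invariant measure that annihilates every $\mathcal A_b$ an *obstruction*. We construct branches with the following property:

$(\ast)$ An obstruction exists if and only if $\mathsf C$ is not total. Every obstruction has infinite support, contained in a fixed finite union of proper subspaces of $V$.

*Case (a).* Let $H$ be the stabilizer of the given point $o\in X$. By Cauchy's theorem, there is a subgroup $K$ in which $H$ is normal of prime index. Let $\tau$ generate $K/H$, which acts regularly on $O=Ko$. The sets $gO$, for $gK\in G/K$, are pairwise disjoint.

Let $W\subset\mathbb R^O$ be the space of vectors with sum zero. The element $\tau$ fixes no nonzero vector of $W$. For $x\in V=\mathbb R^X\otimes\mathbb R^n$, put
$$u=\Big(\sum_{a\in O}x_a,\ x|_{X\setminus O}\Big),\qquad v=x|_O-\text{its mean over }O.$$
This identifies $V$ with $Y\times W^n$ as a representation of $K$, where $Y$ is the space of values of $u$.

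Each view has the form $Cv$ or $(u,Cv)$, where $C$ has entries in $\{0,1,\tau\}$. Replace $Cv$ by $C(x|_O)$, and call the resulting map $\Phi$. As a real matrix acting on $x$, it has entries in $\{0,1\}$.

The replacement adds only a $K$-fixed part determined by $\sum_{a\in O}x_a$. Each family already determines this sum, so $e$-equivalence is unchanged. The probe $(\Phi,\mathbf 1_K)$ records exactly the $K$-orbit of $\Phi x$. We thus obtain three branches with $\mathcal A_e=\mathcal B_e$, and part 1 of Proposition 16 applies to every obstruction.

If $\mathsf C$ is not total, take $\mu$ from part 2, regarded as a measure on $\mathbb R^O\otimes\mathbb R^n$. Form the product of the measures $g_*\mu$ over $gK\in G/K$, with $\delta_0$ on all remaining coordinates. This product is well defined because $\mu$ is $K$-invariant, and it is nonzero and $G$-invariant. In the coordinates $(u,v)$ it has the form $\kappa\otimes\mu$, so it is an obstruction. This proves $(\ast)$.

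*Case (b).* Apply Appendix C.2 with $K=\{\pm1\}$, $W=\mathbb R$, $\tau=-1$ and $Y=\mathbb R^n\times\{\pm1\}$, where $K$ acts only on the last factor of $Y$. Fixing that factor to $+1$ identifies invariant functions and measures with arbitrary ones in $(u,v)\in\mathbb R^n\times\mathbb R^n$. A view containing $u$ then records $(u,Cv)$ exactly. Every other view records $Cv$ up to sign.

Let $Z\subset V$ be the set of clouds $(x_1,\dots,x_m)$ in which at least $m-1$ points coincide. Since $m\ge3$, each orbit in $Z$ contains exactly one cloud with $x_2=\dots=x_m$. Its coordinates
$$u=\sum_ax_a,\qquad v=x_1-x_2$$
give a homeomorphism $Z/G\cong\mathbb R^n\times\mathbb R^n$. We realize the views by probes with $c\equiv1$.

- For $(u,Cv)$, use the two maps $\sum_ax_a$ and $Cx_1$. They record $u$ and the multiset of the $Cx_a$. On $Z$, this information is equivalent to $(u,Cv)$.
- For $Cv$ up to sign, use $C(x_1-x_2)$. On $Z$, its value is $a(\delta_{Cv}+\delta_{-Cv})+a'\delta_0$, for positive constants $a,a'$.

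By (F2), the restrictions to $Z$ of the three resulting algebras are dense in $\mathcal B_0$, $\mathcal B_1$ and $\mathcal B_2$, respectively.

A fourth branch confines obstructions to $Z$. Let $H=S_3$ if $m=3$, and let $H=\langle(12),(34)\rangle$ otherwise. Use the single probe $(\mathrm{id},\mathrm{sgn}\cdot\mathbf 1_H)$. Its value is zero on the set $\Delta$ of clouds fixed by a transposition in $H$. Outside $\Delta$, the group $H$ acts freely and the value has support $Hx$.

The functions in this fourth algebra are therefore constant on $\Delta$, and they include all $H$-invariant functions vanishing on $\Delta$. Hence every obstruction is supported in $\bigcap_gg\Delta$. This intersection equals $Z$. For $m=3$ this is immediate. For $m\ge4$, a cloud lies outside $Z$ exactly when it has two disjoint pairs of unequal points.

Conversely, every measure of mass zero on $Z$ annihilates the fourth algebra. The obstructions thus correspond exactly to the nonzero measures on $Z/G$ that annihilate $\mathcal B_0$, $\mathcal B_1$ and $\mathcal B_2$. Proposition 16 gives $(\ast)$, with $\delta_0\otimes\mu$ as the obstruction when $\mathsf C$ is not total.

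*Conclusion.* Let $\mathbf M_{\mathsf C}$ be given by Lemma 15. Every step of the construction is computable, and property 1 holds. By $(\ast)$ and (F3), $\mathbf M_{\mathsf C}$ is universal exactly when $\mathsf C$ is total.

Suppose interpolation fails on finitely many distinct orbits. Since $\mathcal N_\sigma(\mathbf M_{\mathsf C})$ is a vector space, a nontrivial linear combination of the evaluations annihilates it. Averaging over $G$ gives an obstruction with finite support, contrary to $(\ast)$. This proves property 2.

For property 3, choose a nonzero smooth function $f\ge0$ whose compact support avoids all $G$-translates of the subspaces in $(\ast)$. By (F3), $\mathcal Rf\in\mathcal U(\mathbf M_{\mathsf C})$. The Fourier transform shows that no nonzero constant-coefficient operator annihilates a nonzero smooth function of compact support. ∎

**Proof of Theorem 8.** The decidable cases follow from Theorem 6. In the other cases $(G,G)$ is admissible, and hardness follows from Theorem 7 and (F5). The two notions of universality coincide for $\mathbf M_{\mathsf C}$, because it separates all orbits.

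For membership in $\Pi^0_2$, take $\sigma=\mathrm{ReLU}$. Networks with rational weights are dense in $\mathcal U(\mathbf M)$, and rational invariant polynomials are dense in $\mathcal C_G(V)$. Thus $\mathbf M$ is universal if and only if, for every such polynomial $f$ and every $k\ge1$, there is a rational network $\eta$ with
$$|f-\eta|<1/k\quad\text{on }[-k,k]^{X_0}.$$
This inequality is decidable by (F4).

By (F2), separation-constrained universality is equivalent to $\mathcal U(\mathbf M)$ being closed under products. It is expressed by the same formula, with $f$ ranging over products of two rational networks. ∎

**Proof of Corollary 9.** Neither a $\Pi^0_2$-complete set nor its complement is computably enumerable. The theorems of a computably axiomatized theory are enumerable, which gives the second assertion.

The single probe $(\mathrm{id},\mathbf 1_{\{1\}})$ yields, by Lemma 15, a universal architecture of depth $d$ on the same input space as $\mathbf M_{\mathsf C}$. The two have equal separation power, and their classes coincide exactly when $\mathsf C$ is total.

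Finally, if membership of rational polynomials were decidable, searching for a missing invariant polynomial would enumerate the non-universal architectures. ∎

**Proof of Corollary 10.** Apply Theorem 7 to a machine that never halts. ∎

**Proof of Corollary 11.** Suppose that $w$ exists. Let $f$ be a rational invariant polynomial that is $1$-Lipschitz on the cube, and let $k\ge1$. By (F4), we can recognize such polynomials, and decide whether $f$ is within $1/k$ of a ReLU network with at most $w(\mathbf M,k)$ channels per layer.

A universal architecture passes all these tests by assumption. Conversely, an architecture that passes them approximates every invariant polynomial on the cube, by rescaling the output. Its set of networks is preserved by dilations of the input, so it is universal. Searching for a failed test would therefore enumerate the non-universal architectures, contradicting Corollary 9. ∎
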